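\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\bernoulli}{Bernoulli}
\DeclareMathOperator{\poisson}{Poisson}
\DeclareMathOperator{\binomial}{Binomial}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\musc}{\mu_{\mathrm{SC}}}

\begin{document}

\title[The semicircle law for the Watts--Strogatz random graph]{A short proof of the semicircle law for the Watts--Strogatz random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Watts--Strogatz random graph arises from a ring lattice of degree $K$ on $n$ vertices when each edge is rewired with probability $p$. Meunier and O'Rourke showed that if $pK\to\infty$ and $K/n\to0$, then the empirical spectral distribution of its adjacency matrix, divided by $\sqrt{Kp(2-p)}$, converges weakly in probability to the semicircle law. We give a short proof of this theorem that assumes no limit theorem for random matrices. Each vertex reads its new neighbors from a list of independent uniform proposals. Cutting the lists at Poisson times yields a nearby matrix with independent entries, which is handled by one application of the Schur complement formula. The proof also bounds the expected error of the Stieltjes transform by $O((pK)^{-1/4}+(K/n)^{1/2})$ for $\Im z\ge2$.
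\end{abstract}

\maketitle

\section{Introduction and main results}

Many real networks are highly clustered and yet have short typical distances. Watts and Strogatz \cite{WS} reproduced both features by taking a ring lattice of degree $K$ on $n$ vertices and moving one endpoint of each edge, with probability $p$, to a random vertex. Early studies of this model include those of Barrat and Weigt \cite{BW} on its degrees and clustering, and of Farkas, Der\'enyi, Barab\'asi and Vicsek \cite{FDBV} on its spectrum.

The entries of the adjacency matrix are dependent, because every deletion forces an insertion and every insertion must avoid the edges already present. Meunier and O'Rourke \cite[Theorem~2]{MO} showed that, when $pK\to\infty$ and $K/n\to0$, the normalized eigenvalues nevertheless follow the semicircle law
\[
    \musc(dx)=\frac1{2\pi}\sqrt{4-x^2}\,\mathbf 1_{\{|x|\le2\}}\,dx .
\]
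Theirs is the only earlier proof that we know of. It first couples the graph to the sum of a percolated lattice and an independent Erd\H{o}s--R\'enyi graph. After centering, each summand is made Gaussian by a Lindeberg replacement principle proved for the purpose. The limit is then identified from the semicircle laws for the Gaussian Orthogonal Ensemble and for band matrices \cite{MPK}, together with the law of addition of independent random matrices. This is done along subsequences on which $p$ converges.

\subsection{Our contribution}
We prove the same theorem, under the same hypotheses, by a much shorter argument. We keep from \cite{MO} the idea of comparing the graph with an independent-entry model and the use of the lattice eigenvalues to remove the mean. There are two simplifications.

The first is in the coupling. The construction in \cite{MO} draws Bernoulli sets of candidate neighbors, steers the rewiring towards them, and follows the discrepancy between two evolving graphs through a case analysis. We instead run the rewiring from independent uniform proposals and read the independent model off the same proposals. The only errors are rejected proposals and the difference between a binomial and a Poisson variable with the same mean. The handshake lemma bounds the first, and a variance bounds the second.

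The second is to keep the two summands together. In their sum the variances add up to the same number in every row. Far from the real axis, the Schur complement formula is then a contraction, and it gives convergence in $L^1$ directly. Gaussian matrices, replacement, free addition, concentration inequalities and the cases for $\lim p$ all drop out.

\subsection{Definition of the Watts--Strogatz graph model}
We work with the model of \cite[Definition~1]{MO}.

\begin{defi}\label{def:ws}
Let $K$ be an even integer with $0<K<n$, and let $p\in[0,1]$. The random graph $WS_n(K,p)$ on $\{1,\dots,n\}$ is built in two steps.
\begin{enumerate}
    \item Start from the ring lattice, which has the $nK/2$ edges $\{i,i+\ell\}$ with $1\le i\le n$ and $1\le\ell\le K/2$, addition being modulo $n$. Call $i$ the \emph{owner} of $\{i,i+\ell\}$.
    \item Visit each lattice edge once, in increasing order of owners. When the edge $\{i,j\}$ owned by $i$ is reached, call a vertex \emph{forbidden} if it is $i$ or a current neighbor of $i$, and \emph{allowed} otherwise. Toss an independent coin. With probability $p$, delete $\{i,j\}$ and insert $\{i,k\}$, where $k$ is a uniformly chosen allowed vertex.
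\end{enumerate}
\end{defi}

Edges with the same owner may be visited in any fixed order. If no vertex is allowed, we take $k=j$, so that the edge is put back. The graph always has $nK/2$ edges.

\subsection{Main result}
For a real symmetric $n\times n$ matrix $M$ with eigenvalues $\lambda_1(M),\dots,\lambda_n(M)$, and for $\Im z>0$, put
\[
    \mu_M=\frac1n\sum_{k=1}^n\delta_{\lambda_k(M)},\qquad
    s_M(z)=\frac1n\tr(M-z)^{-1},\qquad
    m(z)=\int\frac{\musc(dx)}{x-z}.
\]

\begin{thm}\label{thm:main}
Let $K$ be an even integer with $0<K<n$, and let $p\in(0,1]$. Let $A$ be the adjacency matrix of $WS_n(K,p)$, and set $\sigma=\sqrt{Kp(2-p)}$. Whenever $\Im z\ge2$,
\begin{equation}\label{eq:main}
    \E\left|s_{A/\sigma}(z)-m(z)\right|\le\frac{11}{\sqrt\sigma}+6\sqrt{\frac Kn}.
\end{equation}
Consequently, if $K=K_n$ and $p=p_n$ satisfy $p_nK_n\to\infty$ and $K_n/n\to0$, then $\mu_{A/\sigma}$ converges weakly in probability to $\musc$ as $n\to\infty$.
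\end{thm}

The last sentence is the theorem of Meunier and O'Rourke. All of the dependence in the model is dealt with by the next result, which takes the place of \cite[Theorem~3 and Proposition~7]{MO}.

\begin{thm}\label{thm:coupling}
Let $n,K,p,A,\sigma$ be as in Theorem~\ref{thm:main}, and set $q=1-e^{-pK/(2n)}$. One can couple $A$ with two independent $n\times n$ matrices $Z$ and $B$ such that
\begin{enumerate}
    \item $Z$ is the adjacency matrix of the ring lattice after each edge is deleted independently with probability $p$;
    \item the $n^2$ entries of $B$ are independent $\bernoulli(q)$ variables;
    \item the matrix $W=Z+B+B^\T$ satisfies
    \[
        \frac1{n\sigma^2}\,\E\tr(A-W)^2\le\frac4\sigma+\frac{12K}n .
    \]
\end{enumerate}
\end{thm}

\subsection{Related work}
Semicircle laws for independent entries whose variances have nearly constant row sums are known under a Lindeberg condition; see G\"otze, Naumov and Tikhomirov \cite{GNT} and Chin \cite{Chin}. Lemma~\ref{lm:schur} below is an easy case, with an explicit error, and we claim no novelty for it. We prove it in full by the resolvent method, which goes back to Pastur \cite{Pastur}. The self-consistent equation for the individual diagonal entries is the one used by Erd\H{o}s, Yau and Yin \cite{EYY} and in \cite[Section~5]{EKYY}. Lemma~\ref{lm:perturb} combines the usual rank and Frobenius norm perturbation bounds, for which see \cite[Appendix~A]{BS}.

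Poissonization is also a classical device. Miller and Rysmakhanov \cite{MR} use it to study the spectrum of dense Barab\'asi--Albert graphs. Generating a constrained graph and an independent-edge graph from one stream of proposals is familiar from work on graphs with given degrees; see, for instance, Gao and Ohapkin \cite{GO}.

We do not consider the other regimes or the moment conjectures discussed in \cite{MO}. For local limits with $K$ and $p$ fixed, see Alimohammadi, I\c{s}\i k and Saberi \cite{AIS}.

\subsection{Overview of the paper}
Section~\ref{sec:notation} fixes notation. Theorem~\ref{thm:coupling} is proved in Section~\ref{sec:coupling}, and Theorem~\ref{thm:main} in Section~\ref{sec:main}.

\section{Notation}\label{sec:notation}

We write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm, and $\triangle$ for the symmetric difference of sets. The matrix $D$ is the adjacency matrix of the ring lattice, and $J$ is the all-ones matrix.

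Until the last paragraph of Section~\ref{sec:main}, we fix $z$ with $\Im z\ge2$ and omit it from the notation. Thus $\|(M-z)^{-1}\|\le1/2$ for every real symmetric $M$, and $|m|\le1/2$. We will use the standard identity $1/m=-z-m$. We also note that
\begin{equation}\label{eq:rankone}
    \sum_j|M_{jj}|\le\|M\|\qquad\text{for every complex matrix $M$ with }\rank M\le1,
\end{equation}
which is the Cauchy--Schwarz inequality applied to $M=xy^\T$.

\section{Proof of Theorem~\ref{thm:coupling}}\label{sec:coupling}

\subsection{Construction of $(A,Z,B)$}
Give each vertex $i$ a list of \emph{proposals} $u_{i,1},u_{i,2},\dots$, uniform on $\{1,\dots,n\}$, and a $\poisson(pK/2)$ variable $N_i$. These variables and the coins of Definition~\ref{def:ws} are all independent.

Run the rewiring as follows. The $t$-th time that $i$ needs a new endpoint, it reads $u_{i,t}$ and takes this vertex if it is allowed. Otherwise the proposal is \emph{rejected}, and $i$ chooses the endpoint as in Definition~\ref{def:ws}, using fresh randomness. No proposal is read twice, so $u_{i,t}$ is uniform given the past. If there are $L\ge1$ allowed vertices, each is therefore chosen with probability $\frac1n+(1-\frac Ln)\frac1L=\frac1L$. Hence the final graph has the law of $WS_n(K,p)$. Let $A$ be its adjacency matrix.

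Let $Z$ be the adjacency matrix of the lattice edges that were never deleted, and define
\[
    B_i=\{u_{i,t}:1\le t\le N_i\},\qquad B_{ik}=\mathbf 1_{\{k\in B_i\}}.
\]

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
The matrix $Z$ depends only on the coins, so it satisfies (1) and is independent of $B$. By Poisson splitting, the numbers of times that the vertices $1,\dots,n$ occur among $u_{i,1},\dots,u_{i,N_i}$ are independent $\poisson(pK/(2n))$ variables. Different lists are independent, so (2) holds.

We turn to (3). A lattice edge is present until its visit and so cannot be inserted earlier. It follows that \emph{an inserted edge is never deleted afterwards}; in particular, no edge is inserted twice. Let $R_i$ be the set of endpoints chosen by $i$, and put $R_{ik}=\mathbf 1_{\{k\in R_i\}}$. Then $A=Z+R+R^\T$, and so
\begin{equation}\label{eq:frob}
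    \tr(A-W)^2\le4\|R-B\|_F^2=4\sum_i|R_i\triangle B_i|.
\end{equation}
Suppose that $i$ reads $r_i$ proposals and rejects $b_i$ of them. Comparing both $R_i$ and $B_i$ with $\{u_{i,t}:1\le t\le r_i\}$ gives
\begin{equation}\label{eq:symdiff}
    |R_i\triangle B_i|\le2b_i+|r_i-N_i|.
\end{equation}

The variable $r_i$ is $\binomial(K/2,p)$. It is independent of $N_i$ and has the same mean, so
\begin{equation}\label{eq:length}
    \E|r_i-N_i|\le\sqrt{\var r_i+\var N_i}\le\sqrt{pK}\le\sigma .
\end{equation}

To count rejections, let $f_e$ be the number of forbidden vertices when the lattice edge $e$ is reached. Given the past, a rejection occurs at $e$ with probability $pf_e/n$. Every edge that is ever present belongs to the lattice or to the final graph. Hence $f_e\le1+K+d_i$, where $i$ is the owner of $e$ and $d_i$ is its final degree. Each vertex owns $K/2$ edges and $\sum_id_i=nK$, so
\begin{equation}\label{eq:reject}
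    \E\sum_i2b_i=\frac{2p}n\,\E\sum_ef_e\le pK(1+2K)\le3K\sigma^2 .
\end{equation}
Together, \eqref{eq:frob}--\eqref{eq:reject} give $\E\tr(A-W)^2\le4n\sigma+12K\sigma^2$, which is (3).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Preliminaries}
One perturbation bound will remove both the coupling error and the mean of $W$.

\begin{lemma}\label{lm:perturb}
For real symmetric $n\times n$ matrices $X$ and $Y$, and for $\Im z\ge2$,
\[
    |s_{X+Y}-s_X|\le\frac1n\sum_{k=1}^n\min\{1,|\lambda_k(Y)|\}\le\Big(\frac1n\tr Y^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The second inequality is Cauchy--Schwarz. For the first, we may add the terms of the spectral decomposition of $Y$ one at a time, so assume that $Y=\lambda vv^\T$ with $v$ a unit vector. In the identity
\[
    (X+Y-z)^{-1}-(X-z)^{-1}=-(X+Y-z)^{-1}\,Y\,(X-z)^{-1},
\]
the left side has norm at most $1$. The right side has norm at most $|\lambda|$ and rank at most one. Now apply \eqref{eq:rankone}.
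\end{proof}

\begin{lemma}\label{lm:center}
Let $W$ be as in Theorem~\ref{thm:coupling}, and put $H=(W-\E W)/\sigma$. For $\Im z\ge2$,
\[
    |s_{W/\sigma}-s_H|\le\frac1n+\frac3{\sqrt\sigma}.
\]
\end{lemma}

\begin{proof}
The matrix $\E W=(1-p)D+2qJ$ is circulant. It has the eigenbasis $(\omega_k^j)_{j=1}^n$, where $\omega_k=e^{2\pi\mathrm ik/n}$ and $-n/2<k\le n/2$. For $k\ne0$ this vector lies in the kernel of $J$, so its eigenvalue has modulus
\[
    (1-p)\Big|\sum_{\ell=1}^{K/2}(\omega_k^\ell+\omega_k^{-\ell})\Big|\le\frac4{|1-\omega_k|}\le\frac n{|k|}.
\]
Since $\min\{1,x\}\le\sqrt x$, Lemma~\ref{lm:perturb} yields
\[
    |s_{W/\sigma}-s_H|\le\frac1n+\frac2n\sum_{1\le k\le n/2}\sqrt{\frac n{k\sigma}}\le\frac1n+\sqrt{\frac8\sigma}.\qedhere
\]
\end{proof}

\subsection{Core of the proof}
It remains to treat a centered matrix with independent entries.

\begin{lemma}\label{lm:schur}
Let $H$ be a real symmetric $n\times n$ random matrix whose entries on and above the diagonal are independent and centered. Suppose that, for some $\eps,\delta\in[0,1]$,
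\[
    \max_{i,j}|H_{ij}|\le\eps\qquad\text{and}\qquad\max_i\Big|\sum_j\E H_{ij}^2-1\Big|\le\delta .
\]
Then $\E|s_H-m|\le2\eps+\delta$ for $\Im z\ge2$.
\end{lemma}

\begin{proof}
Let $G=(H-z)^{-1}$ and $\Lambda=\max_j\E|G_{jj}-m|$. It suffices to bound $\Lambda$. Fix an index $i$ attaining the maximum, let $h$ be the $i$-th column of $H$, and put $v_j=\E h_j^2$. Then $v_j\le\eps^2$ and $\sum_jv_j\le2$.

Delete the $i$-th row and column of $H$, take the resolvent, and put a zero row and column back in position $i$. Call the result $Q$. It is symmetric and independent of $h$, and $\|Q\|\le1/2$. The Schur complement formula for the inverse of a block matrix gives
\[
    \frac1{G_{ii}}=h_i-z-h^\T Qh\qquad\text{and}\qquad\rank(G-Q)=1 .
\]
Since $1/m=-z-m$ and $|mG_{ii}|\le1/4$, we have
\begin{equation}\label{eq:contract}
    4|G_{ii}-m|\le\Big|\frac1m-\frac1{G_{ii}}\Big|\le\eps+|h^\T Qh-m| .
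\end{equation}
Set $\xi=h^\T Qh-\sum_jv_jQ_{jj}$ and write
\begin{equation}\label{eq:split}
    h^\T Qh-m=\xi+\sum_jv_j(Q_{jj}-G_{jj})+\sum_jv_j(G_{jj}-m)+m\Big(\sum_jv_j-1\Big).
\end{equation}
Given $Q$, the summands in $\xi=\sum_j(h_j^2-v_j)Q_{jj}+2\sum_{j<k}h_jh_kQ_{jk}$ are orthogonal in $L^2$. Both $\var(h_j^2)$ and $v_jv_k$ are at most $\eps^2v_j$, so
\[
    \E\big[|\xi|^2\,\big|\,Q\big]\le2\eps^2\sum_jv_j\sum_k|Q_{jk}|^2\le4\eps^2\|Q\|^2\le\eps^2 .
\]
Thus $\E|\xi|\le\eps$. By \eqref{eq:rankone}, the second term on the right of \eqref{eq:split} has modulus at most $\eps^2\|G-Q\|\le\eps$. The third has expected modulus at most $2\Lambda$, and the fourth has modulus at most $\delta$. Taking expectations in \eqref{eq:contract}, we find $4\Lambda\le3\eps+2\Lambda+\delta$, and hence $\Lambda\le2\eps+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The left side of \eqref{eq:main} is at most $1$, so we may assume that $\sigma\ge3$. Take $W$ from Theorem~\ref{thm:coupling}. The entries $W_{ij}=Z_{ij}+B_{ij}+B_{ji}$ with $i\le j$ are independent and lie in $[0,3]$. Counting the diagonal entry $2B_{ii}$, we have for every $i$
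\[
    \sum_j\var W_{ij}=Kp(1-p)+2(n+1)q(1-q),
    \qquad\text{while}\qquad\sigma^2=Kp(1-p)+pK .
\]
With $x=pK/(2n)$, the number $q(1-q)=\int_x^{2x}e^{-t}\,dt$ lies between $x(1-2x)$ and $x$. Therefore
\[
    pK\Big(1-\frac{pK}n\Big)\le2(n+1)q(1-q)\le pK\Big(1+\frac1n\Big),
\]
and $\sum_j\var W_{ij}$ differs from $\sigma^2$ by at most $\sigma^2K/n$. So Lemma~\ref{lm:schur} applies to $H=(W-\E W)/\sigma$ with $\eps=3/\sigma$ and $\delta=K/n$.

We pass from $A$ to $W$ by Theorem~\ref{thm:coupling}, Lemma~\ref{lm:perturb} and Jensen's inequality, and then use Lemmas~\ref{lm:center} and~\ref{lm:schur}:
\begin{align*}
    \E|s_{A/\sigma}-m|
    &\le\E|s_{A/\sigma}-s_{W/\sigma}|+\E|s_{W/\sigma}-s_H|+\E|s_H-m|\\
    &\le\Big(\frac4\sigma+\frac{12K}n\Big)^{1/2}+\Big(\frac1n+\frac3{\sqrt\sigma}\Big)+\Big(\frac6\sigma+\frac Kn\Big)\\
    &\le\frac{11}{\sqrt\sigma}+6\sqrt{\frac Kn}.
\end{align*}
This is \eqref{eq:main}.

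Finally, suppose that $p_nK_n\to\infty$ and $K_n/n\to0$. As $\sigma^2\ge p_nK_n$, the right side of \eqref{eq:main} tends to zero. Every subsequence thus has a further subsequence along which, almost surely, $s_{A/\sigma}\to m$ on a countable dense subset of $\{\Im z\ge2\}$. These functions are analytic and bounded by $1/\Im z$, so Vitali's theorem extends the convergence to all of $\{\Im z>0\}$. Probability measures whose Stieltjes transforms converge there to that of a probability measure converge weakly to that measure \cite[Theorem~B.9]{BS}. Hence $\mu_{A/\sigma}\to\musc$ weakly, almost surely, along the further subsequence. This proves weak convergence in probability.
\end{proof}

\end{document}
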